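# Combining Quantile Estimators at All Levels: Oracle Inequalities for Conditional Coverage and Absolute Error

Claude

*Autonomous unpublished manuscript*

*Abstract:* The best of several conditional quantile estimators usually changes with the probability level. We compare a combined estimator with an oracle that picks the best candidate separately at each level. From $M$ candidates and $n$ i.i.d. validation observations, we construct non-crossing quantile curves whose squared conditional coverage error, integrated over the levels, is in expectation at most six times that of the oracle plus $16\log(M)/n$. No density, moment or boundedness condition is needed. The remainder has the optimal order, and no constant factor is possible at a single level. Doubling weights on the levels are allowed, with larger constants. For the absolute error weighted by a density $g$, under a tail condition slightly stronger than finite variance, the best constant is exactly $1+\kappa(g)$, where $\kappa(g)$ is a reverse Hölder constant. When it is finite, the optimal remainder has order $(\log(M)/n)^{1/3}$. Both inequalities have sequential versions for dependent data.

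*Key words and phrases:* Aggregation of estimators, conditional coverage, minimax rate, quantile regression, reverse Hölder inequality.

## 1. Introduction

Conditional quantile estimators are usually fitted and combined under the check loss, and then judged by their coverage or their distance from the true quantile. This paper gives guarantees for model combination in the latter two measures. We first review the measures and the known results, and then state the problem.

### 1.1. A background on performance measures

Let $F(\cdot|x)$ be the conditional distribution function of $Y$ given $X=x$, and let $q_\tau(x)=\inf\{z:F(z|x)\ge\tau\}$. For an estimate $f$ of $q_\tau$, put

$$C_\tau(f)=E\{F(f(X)|X)-\tau\}^2,\qquad A_\tau(f)=E|f(X)-q_\tau(X)|.$$

The first quantity is the mean squared conditional coverage error (see Kiyani, Pappas and Hassani (2024)). It bounds the square of the marginal coverage error, and it does not let over-coverage in one part of the population offset under-coverage in another. The second is the absolute estimation error.

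Unlike the risk under the check loss $L_\tau(\xi)=(\tau-1\{\xi<0\})\xi$, neither is the mean of an observable loss. Distribution-free conditional coverage cannot be guaranteed in a nontrivial way (Barber, Candès, Ramdas and Tibshirani (2021)), and the diagnostics of Braun, Holzmüller, Jordan and Bach (2025) bound its error from below. Recent upper bounds on coverage and estimation errors use regularity of the conditional distribution (e.g., Min, Peng and Zou (2026) and Isaev et al. (2026)).

### 1.2. Model combination for conditional quantiles

Shan and Yang (2009) proposed adaptive quantile regression by mixing (AQRM). At each fixed level, its check risk exceeds that of the best of $M$ candidates by $O(\sqrt{\log(M)/n})$. They argued that combining matters most when the best candidate varies with $\tau$. Their numerical work therefore used the absolute error and the marginal coverage error, each integrated against a weight $g(\tau)$. Their theorems do not cover these measures.

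Later theory has mostly kept to observable losses. Berrisch and Ziel (2023) analyzed level-dependent weights under the check loss, with fast rates under density conditions, and Fakoor et al. (2023) developed more flexible weights. V'yugin and Trunov (2019) obtained regret of order $\log M$ under the integrated check loss, for bounded responses and against one candidate used at all levels. Kim, Gibbs, Mahoney and Tibshirani (2026) treated bounded proper losses simultaneously, at a square-root rate. Ding, Gibbs and Tibshirani (2025) controlled long-run marginal coverage at several levels.

For errors that cannot be observed, the closest precedent is density estimation in total variation. There, selection achieves three times the error of the best candidate (Yatracos (1985) and Devroye and Lugosi (2001)), and the optimal factor for unrestricted estimators is two (Bousquet, Kane and Moran (2019)).

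### 1.3. Problem of interest

Let $q_{\tau,j}(x)$, $j=1,\ldots,M$, with $M\ge2$, be real-valued candidates, jointly measurable in $(\tau,x)$. They need not be monotone in $\tau$. If they are fitted on a training sample, we condition on that sample. We have $n$ further i.i.d. observations $(X_i,Y_i)$ with which to combine them.

Let $g$ be a probability density on $(0,1)$. We write $G$ both for its distribution function and for the corresponding measure. For a profile $f=(f_\tau)$, define

$$C_g(f)=\int_0^1 C_\tau(f_\tau)\,dG(\tau),\qquad C_g^*=\int_0^1\min_j C_\tau(q_{\tau,j})\,dG(\tau),$$

and define $A_g(f)$ and $A_g^*$ in the same way. The minimum is inside the integral, so the oracle can be far better than every candidate. The expectation of $A_g$ is the weighted integrated absolute error of Shan and Yang (2009), and $C_g^{1/2}$ bounds the population version of their weighted integrated coverage error.

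We ask when a combined estimator can come within a constant factor of $C_g^*$ or $A_g^*$, and with what remainder. We know of no earlier published result of this kind that is free of conditions on the conditional density.

Section 2 treats coverage, Section 3 absolute error, and Section 4 time series. Lower bounds and examples are in Sections 5 and 6, and Section 7 concludes. Proofs are in the Appendix.

## 2. Combining for Conditional Coverage

### 2.1. Weighting on the rank scale

**Condition 1.** The weight is doubling: for some $D<\infty$, $G(3I)\le D\,G(I)$ for every interval $I\subset[0,1]$. Here $3I$ is the concentric interval of three times the length, intersected with $[0,1]$.

This condition concerns only the weight chosen by the user. It makes $G$ strictly increasing, and it holds for every beta density.

Let $W=(W_j(\tau))$ be positive measurable functions that sum to one at each $\tau$. Let $\nu_W$ be the law of $(\tau,j)$ when $\tau$ is drawn from $g$ and then $j$ from $W(\tau)$. For a given $x$, let $Q^W_s(x)$ be the lower $G(s)$-quantile of $q_{\tau,j}(x)$ under $\nu_W$. Thus $Q^W$ pools all candidate values and sorts them. It is a weighted form of the rearrangement of Chernozhukov, Fernández-Val and Galichon (2010).

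Define $S^W_j(\tau,x)$ by

$$G(S_j^W(\tau,x))=\nu_W\big\{(\tau',j'):\ q_{\tau',j'}(x)<q_{\tau,j}(x),\ \text{ or }\ q_{\tau',j'}(x)=q_{\tau,j}(x)\text{ and }\tau'<\tau\big\}.$$

This is the level that the pooled profile assigns to the value $q_{\tau,j}(x)$. Fix $0<\lambda\le1/4$. The first procedure is as follows.

1. Set $W_{j,1}(\tau)=1/M$.
2. At observation $i$, use the current weights and $x=X_i$ to compute the profile $Q_{s,i}$ and the levels $S_{j,i}(\tau)$. Compute the scores
$$Z_{j,i}(\tau)=\int_\tau^{S_{j,i}(\tau)}\big(1\{Y_i\le Q_{s,i}\}-s\big)\,ds.$$
3. Update the weights, normalizing over $j$ at each $\tau$:
$$W_{j,i+1}(\tau)\propto W_{j,i}(\tau)\exp\big\{-\lambda Z_{j,i}(\tau)-\lambda^2(S_{j,i}(\tau)-\tau)^2\big\}.$$
4. Put $\bar W_j=n^{-1}\sum_{i=1}^nW_{j,i}$ and $\hat q_\tau=Q_\tau^{\bar W}$.

**Remark.** Let $U_i$ be the length of $\{s:Q_{s,i}<Y_i\}$, and write $S=S_{j,i}(\tau)$. Then

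$$Z_{j,i}(\tau)=L_\tau(U_i-S)-L_\tau(U_i-\tau)-(S-\tau)^2/2.$$

So the check loss is still used, but on the probability scale of the current combined forecast. The second-order correction in Step 3 follows Wintenberger (2017).

### 2.2. Oracle inequalities on performance

Put $\Gamma_g=1$ if $g\equiv1$, and $\Gamma_g=9D/2$ otherwise.

**Theorem 1.** *Under Condition 1, the estimator $\hat q_\tau(x)$ is nondecreasing in $\tau$. For every distribution of $(X,Y)$ and all candidates,*

$$E\,C_g(\hat q)\le\Gamma_g\Big\{(4+8\lambda)\,C_g^*+\frac{4\log M}{\lambda n}\Big\}.$$

*In particular, for $g\equiv1$ and $\lambda=1/4$,*

$$E\int_0^1C_\tau(\hat q_\tau)\,d\tau\le6\int_0^1\min_jC_\tau(q_{\tau,j})\,d\tau+\frac{16\log M}{n}.$$

**Remarks.**

1. The oracle may switch candidates arbitrarily often as $\tau$ varies. The remainder is nevertheless of the order needed when one candidate is correct at all levels (see the proof of Theorem 5).
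2. The choice $\lambda=1/4$ involves no unknown scale, tail or density constant.
3. Suppose the candidates are constant on each of $K$ intervals of levels. One may then replace the exponent in Step 3 by its $G$-average over each interval, so that each step sorts $KM$ numbers. By Jensen's inequality the same proof applies, with the minimum over $j$ taken interval by interval.

### 2.3. Linear and other quantile regression models

Let $\mathcal F$ be a class of functions whose subgraphs $\{(x,y):y\le f(x)\}$ have VC dimension at most $d\ge1$ and satisfy the usual measurability conditions. The linear functions $x'\beta$, $\beta\in\mathbb R^d$, form such a class.

Given $2n$ observations with $n\ge d$, choose one member of $\mathcal F$ for each pattern $(1\{Y_i\le f(X_i)\})_{i\le n}$ on the first half. Use these functions as the candidates at every level, and combine them on the second half with $\lambda=1/4$.

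**Corollary 1.** *Under Condition 1, for every distribution of $(X,Y)$,*

$$E\,C_g(\hat q)\le\Gamma_g\Big\{6\int_0^1\inf_{f\in\mathcal F}C_\tau(f)\,dG(\tau)+c_0\frac{d\log(en/d)}{n}\Big\},$$

*where $c_0$ is a universal constant.*

If the conditional distributions are continuous and their quantiles are linear, the integral is zero. The rate $d\log(en/d)/n$ then holds with no condition on the design, the densities or the moments.

## 3. Combining for Absolute Error

### 3.1. Weighting threshold by threshold

Let $\kappa=\kappa(g)\in[1,\infty]$ be the smallest constant such that

$$\operatorname*{ess\,sup}_I g\le\kappa\,\frac{G(I)}{|I|}\quad\text{for every interval }I\subset(0,1).\tag{3.1}$$

Weights with $\kappa<\infty$ form the reverse Hölder class $RH_\infty$ (Cruz-Uribe and Neugebauer (1995)). Taking $I=(0,1)$ shows that $g\le\kappa$ almost everywhere.

**Condition 2.** $\kappa(g)<\infty$.

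**Condition 3.** With $T(z)=P(Y\le z)$ for $z<0$ and $T(z)=P(Y>z)$ for $z\ge0$, the integral $J=\int\sqrt{T(z)}\,dz$ is finite.

Condition 3 holds if $E|Y|^{2+\delta}<\infty$ for some $\delta>0$, and $J\le1$ if $0\le Y\le1$. One may first subtract any known function of $X$ from the response and the candidates.

For $u,p\in[0,1]$, define

$$\psi_u(p)=\Big|\int_u^p\ \operatorname*{ess\,sup}_{[u\wedge r,\,u\vee r]}g\ dr\Big|.$$

For $g\equiv1$, this is $|p-u|$. Put

$$\rho=(\log(M)/n)^{1/3},\qquad K=\lceil1/\rho\rceil,\qquad \ell=\lceil\log(4nM^K)\rceil,\qquad s_k=\sin^2\frac{\pi k}{2K}.$$

The second procedure is as follows.

1. Independently of the data, draw $\xi_k$ uniformly from $(s_{k-1},s_k)$ and set $\tau_k=G^{-1}(\xi_k)$, for $k=1,\ldots,K$.
2. For each assignment $a\in\{1,\ldots,M\}^K$ of candidates to these levels, put
$$U_a(z,x)=\sum_{k=1}^K(s_k-s_{k-1})1\{q_{\tau_k,a_k}(x)\le z\},\qquad \Psi_{a,z,x}=\psi_{G^{-1}(U_a(z,x))}.$$
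3. For each $z<0$, forecast the events $\{Y_i\le z\}$ by the rule in Lemma 2 of the Appendix, with the functions $\Psi_{a,z,X_i}/\kappa$. For each $z\ge0$, forecast the events $\{Y_i>z\}$ with the functions $\Psi_{a,z,X_i}(1-\cdot)/\kappa$. Let $\hat F_i(z|x)$ be the probability thus assigned to $\{Y_i\le z\}$ when $X_i=x$.
4. Set $\tilde q_\tau=n^{-1}\sum_{i=1}^n\tilde q_{\tau,i}$, where
$$\tilde q_{\tau,i}(x)=\int_0^\infty1\{\hat F_i(z|x)<\tau\}\,dz-\int_{-\infty}^01\{\hat F_i(z|x)\ge\tau\}\,dz.$$

### 3.2. An oracle inequality with the exact constant

**Theorem 2.** *Under Conditions 2 and 3, if $\log M\le n$, then $\tilde q_\tau(x)$ is nondecreasing in $\tau$ and*

$$E\,A_g(\tilde q)\le(1+\kappa)\,A_g^*+27\,\kappa^{3/2}J\Big(\frac{\log M}{n}\Big)^{1/3}.$$

**Remarks.**

1. Section 5 shows that neither the constant $1+\kappa$ nor the order of the remainder can be improved, for any such $g$. For $g\equiv1$ the constant is two, as in Bousquet, Kane and Moran (2019). We use their idea of seeking an estimate that is no farther from each comparator than the truth is.
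2. The procedure enumerates $M^K$ assignments. It determines what is statistically possible, but it does not run in polynomial time.

## 4. Combining Quantile Estimators for Time Series

Let $(\mathcal G_t)$ be a filtration, where $\mathcal G_t$ contains the covariates and past responses available before $Y_t$ is seen. Let $F_t$ and $q_{\tau,t}$ be the conditional distribution function and quantiles of $Y_t$ given $\mathcal G_t$. The candidates $q_{\tau,j,t}$ are $\mathcal G_t$-measurable, jointly with $\tau$, and may be refitted at every step.

We run the two procedures without their final averaging, and use $Q_{\tau,t}$ and $\tilde q_{\tau,t}$ as the forecasts at time $t$. For a forecast sequence $f=(f_t)$, put

$$\bar C_\tau(f)=\frac1n\sum_{t=1}^nE\{F_t(f_t)-\tau\}^2,\qquad\bar A_\tau(f)=\frac1n\sum_{t=1}^nE|f_t-q_{\tau,t}|.$$

Define $\bar C_g,\bar C^*_g,\bar A_g,\bar A^*_g$ from these as in Section 1.3.

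**Theorem 3.** *The following hold without stationarity or mixing assumptions.*

*(a) Under Condition 1,*
$$\bar C_g(Q)\le\Gamma_g\{(4+8\lambda)\bar C_g^*+4\log(M)/(\lambda n)\}.$$

*(b) Suppose Condition 2 holds, $\log M\le n$, and Condition 3 holds for the average of the laws of $Y_1,\ldots,Y_n$. Then*
$$\bar A_g(\tilde q)\le(1+\kappa)\bar A_g^*+27\kappa^{3/2}J(\log(M)/n)^{1/3}.$$

## 5. Lower Bounds

In this section the observations are i.i.d. on $[0,1]^2$, and estimators may be randomized. Call a finite constant $c$ *attainable* for the absolute error if, for every list of candidates, there are estimators $\hat q^{(n)}$ and numbers $r_n\to0$ such that

$$E A_g(\hat q^{(n)})\le cA_g^*+r_n\quad\text{for all distributions.}$$

Define attainability for the coverage error in the same way. To include a single level, we also allow $G$ to be a point mass in $(0,1)$.

**Theorem 4.** *(a) For the absolute error and a density $g$, the constant $c$ is attainable if and only if $c\ge1+\kappa(g)$. At a single level, no constant is attainable. Two candidates suffice for the lower bounds.*

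*(b) If $c$ is attainable for the coverage error, then for all $0\le\alpha<\beta\le1$,*

$$\int_\alpha^\beta(\tau-\alpha)(\beta-\tau)\,dG(\tau)\le c\int_\alpha^\beta\min(\tau-\alpha,\beta-\tau)^2\,dG(\tau).\tag{5.1}$$

*Hence $c\ge2$ for $g\equiv1$. No constant is attainable at a single level, or when $G$ is uniform on an interval of length less than one.*

**Theorem 5.** *Let $\log M\le n$. For each of the two errors, there are $M$ non-crossing candidates such that, for every estimator $\hat q$, some distribution has oracle error zero and, respectively,*

$$E\,C_g(\hat q)\ge\frac{G([3/8,5/8])}{512}\,\frac{\log M}{n},\qquad E\,A_g(\hat q)\ge\frac{G([1/4,3/4])}{12}\Big(\frac{\log M}{n}\Big)^{1/3}.$$

Under Condition 1 or 2, every interval of positive length has positive mass. For Condition 2, apply (3.1) to a slight enlargement of a maximal null interval. Thus the remainders in Theorems 1 and 2 have the optimal orders, whatever leading constant is allowed.

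## 6. Examples

### 6.1. The choice of weight

For $g(\tau)=(r+1)\tau^r$ with $r\ge0$, we have $\kappa=r+1$. The best constant for the absolute error is therefore $r+2$.

Shan and Yang (2009) emphasized extreme levels through the Beta$(0.8,0.8)$ density. This density is doubling, so Theorem 1 applies. It is also unbounded, so $\kappa=\infty$. Under this weight, no method has a distribution-free oracle inequality for the absolute error with a finite constant and a vanishing remainder.

### 6.2. Weighting by the ordinary check loss

Let $X$ be uniform on $[0,1]$ and $Y$ an independent standard normal variable. Put $z_\tau=\Phi^{-1}(\tau)$ and

$$q_{\tau,1}(x)=z_\tau+\delta,\qquad q_{\tau,2}(x)=z_\tau+\delta^{-3/2}1\{x\le\delta^3\}.$$

For each $\delta\in(0,1)$, the conditions of Shan and Yang (2009) hold. The second candidate gives $C_g^*\le\delta^3$ and $A_g^*\le\delta^{3/2}$.

A shift by $b$ has excess check risk $\int_0^b\{\Phi(z_\tau+s)-\tau\}\,ds$. The excess is thus at most $\delta^2$ for the first candidate. For the second, it is asymptotic to $(1-\tau)\delta^{3/2}$ as $\delta\to0$.

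Suppose the AQRM tuning parameter satisfies $n\lambda_n\to\infty$, as its recommended value does. At each $\tau$, for small $\delta$, AQRM then converges to the first candidate. By Fatou's lemma, its limiting errors are at least of order $\delta^2$ and $\delta$, respectively. Both ratios to the oracle are unbounded as $\delta\to0$.

## 7. Concluding Remarks

At one level, no method can be guaranteed to come within a constant factor of the best candidate in squared conditional coverage error or in absolute error. Over the whole profile, with a suitable weight, this is possible even against an oracle that changes its choice with the level. For coverage, the candidates at other levels supply a probability scale, and this scale takes the place of the usual density assumptions.

We have not determined the best constant for the coverage error. For $g\equiv1$ it lies between 2 and 4, by Theorem 4 and by Theorem 1 with $\lambda\to0$ slowly. We also do not know whether Theorem 2 can be achieved in polynomial time.

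## Appendix

### A.1. A lemma on monotone functions

**Lemma 1.** *Let $p:(0,1)\to[0,1]$ be nondecreasing, and put $v(s)=s-p(s)$ and $V(s)=\int_0^sv$. There is a continuous function $h$ such that*

$$h(\tau)\le4\{p(s)-\tau\}^2+4\{V(s)-V(\tau)\}-2v(s)^2\quad\text{for all }s,\tau\in(0,1),\tag{A.1}$$

*and, under Condition 1, $\int v^2\,dG\le\Gamma_g\int h\,dG$.*

*Proof.* Add vertical segments to the graph of $p$ to obtain a monotone curve from $(0,0)$ to $(1,1)$. Following Minty (1962), let $(\alpha(r),\beta(r))$ be its unique point with $\alpha+\beta=2r$, for $r\in[0,1]$.

Both coordinates are nondecreasing and 2-Lipschitz. The difference $\gamma=\alpha-\beta$ is also 2-Lipschitz, and it vanishes at 0 and 1. We have $\beta=p(\alpha)$ except where $\alpha$ takes a value in a countable set, and there $\alpha'=0$ almost everywhere. Hence $(V\circ\alpha)'=\gamma\alpha'$ almost everywhere.

Put

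$$N_\tau(r)=4\{\beta(r)-\tau\}^2+4\{V(\alpha(r))-V(\tau)\}-2\gamma(r)^2.$$

Almost everywhere,

$$N_\tau'(r)=8(\beta-\tau)\beta'+4\gamma\alpha'-4\gamma(\alpha'-\beta')=8(r-\tau)\beta'(r).$$

So $N_\tau$ is minimized at $r=\tau$. Every point $(s,p(s))$ is on the curve, and therefore (A.1) holds with

$$h(\tau)=N_\tau(\tau)=4\{V(\alpha(\tau))-V(\tau)\}-\gamma(\tau)^2.$$

Since $\alpha'=1+\gamma'/2$, a change of variables gives $\int v^2=\int\gamma^2\alpha'=\int\gamma^2$. Integration by parts gives

$$\int V=\int V(\alpha)\alpha'=\int V(\alpha)+\frac12\int V(\alpha)\gamma'=\int V(\alpha)-\frac12\int v^2.$$

Thus $\int h=\int v^2$, which settles the case $g\equiv1$.

For general $g$, we first show that $h\ge\gamma^2/2$. At a given $\tau$, we have $\alpha=\tau+\gamma/2$ and $\beta=\tau-\gamma/2$. If $\gamma\ge0$, then $p\le\beta$ on $(\tau,\alpha)$, so

$$V(\alpha)-V(\tau)\ge\int_\tau^\alpha(s-\beta)\,ds=\frac38\gamma^2.$$

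If $\gamma<0$, then $p\ge\beta$ on $(\alpha,\tau)$ and the same bound follows. This proves $h\ge\gamma^2/2$.

Now suppose $y=|v(s)|>x>0$, and put $r=(s+p(s))/2$. Then $|\gamma(r)|=y$ and $|s-r|=y/2$. By the Lipschitz property, $[r-y/6,r+y/6]$ lies in one component $I$ of the open set $\{|\gamma|>2x/3\}$. Hence $s\in3I$. Summing over the components gives

$$G\{|v|>x\}\le D\,G\{|\gamma|>2x/3\}.$$

Integrating against $2x\,dx$, we obtain

$$\int v^2\,dG\le\frac{9D}4\int\gamma^2\,dG\le\frac{9D}2\int h\,dG.\qquad\square$$

### A.2. Proofs of Theorems 3(a) and 1

Fix $t$, and let $(\tau,j)$ have the law $\nu_{W_t}$. Given that $q_{\tau,j,t}$ equals an atom of its distribution, the law of $\tau$ is continuous, so ties are broken uniformly. Therefore $G(S_{j,t}(\tau))$ is the randomized probability integral transform of $q_{\tau,j,t}$. This transform is uniform, and the quantile function maps it back to the original variable almost surely (Rüschendorf (2009)). Since all weights are positive, we obtain:

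- (i) under $\nu_{W_t}$, both $S_{j,t}(\tau)$ and $\tau$ have law $G$;
- (ii) $Q_{S_{j,t}(\tau),t}=q_{\tau,j,t}$ for $G$-almost every $\tau$ and every $j$.

The score $Z_{j,t}(\tau)$ is the difference between the values of one bounded function at $S_{j,t}(\tau)$ and at $\tau$. By (i), whatever $Y_t$ is,

$$\int\sum_jW_{j,t}(\tau)Z_{j,t}(\tau)\,dG(\tau)=0.\tag{A.2}$$

Let $e_{j,t}(\tau)$ be the exponential factor in Step 3. We have $|Z_{j,t}(\tau)|\le|S_{j,t}(\tau)-\tau|\le1$, and $e^{x-x^2}\le1+x$ for $x\ge-1/2$. Hence $e_{j,t}\le1-\lambda Z_{j,t}$, and

$$\log\Big(\frac1M\sum_j\prod_{t=1}^ne_{j,t}\Big)=\sum_{t=1}^n\log\sum_jW_{j,t}e_{j,t}\le-\lambda\sum_{t=1}^n\sum_jW_{j,t}Z_{j,t}.$$

Let $j(\tau)$ be the smallest minimizer of $\bar C_\tau(q_{\tau,j})$, and write $S_t=S_{j(\tau),t}(\tau)$. Keep only the term $j(\tau)$ on the left, integrate, and use (A.2). This gives

$$\sum_{t=1}^n\int\big\{-Z_{j(\tau),t}(\tau)-\lambda(S_t-\tau)^2\big\}\,dG\le\frac{\log M}{\lambda}.\tag{A.3}$$

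Apply Lemma 1 to $p_t(s)=F_t(Q_{s,t})$, and denote the associated functions by $v_t,V_t,h_t$. Then

$$E\{-Z_{j(\tau),t}(\tau)\mid\mathcal G_t\}=V_t(S_t)-V_t(\tau).$$

Write $S_t-\tau=v_t(S_t)+\{p_t(S_t)-\tau\}$. The inequality $(x+y)^2\le x^2/(2\lambda)+y^2/(1-2\lambda)$, together with $\lambda\le1/4$, gives

$$4\lambda(S_t-\tau)^2\le2v_t(S_t)^2+8\lambda\{p_t(S_t)-\tau\}^2.$$

By (ii), $p_t(S_t)=F_t(q_{\tau,j(\tau),t})$. Taking $s=S_t$ in (A.1), we get, for $G$-almost every $\tau$,

$$h_t(\tau)\le(4+8\lambda)\{F_t(q_{\tau,j(\tau),t})-\tau\}^2+4\big\{V_t(S_t)-V_t(\tau)-\lambda(S_t-\tau)^2\big\}.$$

Integrate over $\tau$, average over $t$ and take expectations. By (A.3), the last term contributes at most $4\log(M)/(\lambda n)$. By Lemma 1, the left side is at least $\bar C_g(Q)/\Gamma_g$. This proves Theorem 3(a).

In the i.i.d. case $W_t$ is independent of $X_t$, so $\bar C_g(Q)=n^{-1}\sum_tE\,C_g(Q^{W_t})$. It remains to show that $C_g(Q^W)$ is convex in $W$.

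Fix $x$ and put $p(\tau)=F(Q^W_\tau(x)|x)$. The set $\{\tau:p(\tau)\le y\}$ is an initial interval. Its $G$-mass is

$$m_W(y)=\nu_W\{(\tau,j):F(q_{\tau,j}(x)|x)\le y\},$$

which is linear in $W$. From $(p-\tau)^2=\tau^2+2\int_0^1(y-\tau)1\{y<p\}\,dy$, we obtain

$$\int\{p(\tau)-\tau\}^2\,dG=\int\tau^2\,dG+2\int_0^1\!\int_{m_W(y)}^1\{y-G^{-1}(u)\}\,du\,dy.$$

The inner integral is convex in its lower limit because $G^{-1}$ is increasing. Theorem 1 now follows from Jensen's inequality. $\square$

### A.3. Proof of Corollary 1

Sauer's lemma gives $M\le(en/d)^d$. Let $\Delta(f,f')$ be the symmetric difference of the two subgraphs. Then

$$P(\Delta(f,f'))=E|F(f(X)|X)-F(f'(X)|X)|,$$

and so $|C_\tau(f)-C_\tau(f')|\le2P(\Delta(f,f'))$ for every $\tau$.

Let $\eta$ be the supremum of $P(\Delta(f,f'))$ over pairs with the same pattern on the first half of the sample. We use the following bound of Blumer, Ehrenfeucht, Haussler and Warmuth (1989). Suppose a class of sets has at most $N$ traces on any $2n$ points, and $n\varepsilon\ge8$. Then the probability that some member of measure greater than $\varepsilon$ misses all of $n$ i.i.d. points is at most $2N2^{-n\varepsilon/2}$.

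For the sets $\Delta(f,f')$, we may take $N=(2en/d)^{2d}$. Integrating over $\varepsilon$ shows that $E\eta$ is at most a universal multiple of $d\log(en/d)/n$. Finally,

$$C_g^*\le\int\inf_{f\in\mathcal F}C_\tau(f)\,dG+2\eta,$$

and Theorem 1 applies conditionally on the first half. $\square$

### A.4. A forecasting rule

The next rule combines defensive forecasting (Vovk, Takemura and Shafer (2005)) with the product weights of Cesa-Bianchi, Mansour and Stoltz (2007). It mixes over learning rates as in Koolen and van Erven (2015).

**Lemma 2.** *Let $\mathcal A$ be a finite nonempty set and $\ell\ge\log(4n|\mathcal A|)$ an integer. In round $t\le n$, convex 1-Lipschitz functions $\varphi_{a,t}$ on $[0,1]$, $a\in\mathcal A$, are revealed, followed by $B_t\in\{0,1\}$. Before seeing $B_t$, one can choose $v_t\in[0,1]$ and subgradients $\sigma_{a,t}\in[-1,1]$ of $\varphi_{a,t}$ at $v_t$ such that, with $N=\sum_tB_t$,*

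$$\sum_{t=1}^n\sigma_{a,t}(v_t-B_t)\le6\sqrt{\ell N}\quad\text{for every }a\in\mathcal A.$$

*Moreover, $v_t=0$ until $\ell$ ones have been observed.*

*Proof.* Until $\ell$ ones have been observed, take $v_t=0$ and use right derivatives. These rounds contribute at most $\min(N,\ell)$. If there are no other rounds, we are done. Otherwise $N\ge\ell$, and we call the later rounds active.

Add an index $0$ with $\varphi_{0,t}(v)=v$. Give initial weight $w_{a,r}=1$ to each pair with $a\in\mathcal A\cup\{0\}$ and $r\in\{2,\ldots,2n\}$. There are at most $e^\ell$ such pairs.

In an active round, let $v_t$ be the smallest minimizer of $\sum_{a,r}w_{a,r}\varphi_{a,t}(v)/r$ on $[0,1]$. At an endpoint, let the $\sigma_{a,t}$ be the one-sided derivatives. In the interior, take a common convex combination of left and right derivatives for which $\sum_{a,r}w_{a,r}\sigma_{a,t}/r=0$. In all cases $\sigma_{0,t}=1$, and

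$$\sum_{a,r}w_{a,r}\,\sigma_{a,t}(v_t-B)/r\le0\quad\text{for }B=0,1.$$

After seeing $B_t$, multiply $w_{a,r}$ by $1+\sigma_{a,t}(v_t-B_t)/r$. The total weight never increases, so every weight stays at most $e^\ell$.

Put $\Omega=\sum_{\rm active}(v_t-B_t)^2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\sum_{\rm active}\sigma_{a,t}(v_t-B_t)\le r\ell+\Omega/r.\tag{A.4}$$

We have $(v-B)^2\le(v-B)+2B$, and the active rounds contain $N-\ell$ ones. So (A.4) with $a=0$ and $r=2$ gives $\Omega\le2\ell+\Omega/2+2(N-\ell)$, that is, $\Omega\le4N$.

Now take $r=\lceil2\sqrt{N/\ell}\,\rceil$ in (A.4). The sum over all rounds is at most $4\sqrt{\ell N}+2\ell\le6\sqrt{\ell N}$. $\square$

### A.5. Proofs of Theorems 3(b) and 2

The derivative of $\psi_u$ is nondecreasing and bounded in absolute value by $\kappa$. Thus $\psi_u/\kappa$ is convex and 1-Lipschitz. Also,

$$|G(p)-G(u)|\le\psi_u(p)\le\kappa|G(p)-G(u)|.\tag{A.5}$$

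The first inequality holds because the integrand in $\psi_u$ is at least $g(r)$ at almost every $r$. The second follows from (3.1).

By Lemma 2, $\hat F_t(z)=1\{z\ge0\}$ for large $|z|$. Hence $\tilde q_{\tau,t}$ is finite, and it is clearly nondecreasing in $\tau$. The formula in Step 4 returns $q_{\tau,t}$ when applied to $F_t$. By Fubini's theorem,

$$\int|\tilde q_{\tau,t}-q_{\tau,t}|\,dG\le\int|G(\hat F_t(z))-G(F_t(z))|\,dz.\tag{A.6}$$

Given the random levels, let $a_k$ minimize $\bar A_{\tau_k}(q_{\tau_k,j})$ over $j$. Fix $z$ and $t$, and write $U$ and $\Psi$ for the quantities in Step 2 for this assignment. Write $F=F_t(z)$ and $\hat F=\hat F_t(z)$, and put

$$U^0=\sum_k(s_k-s_{k-1})1\{q_{\tau_k,t}\le z\}=\sum_k(s_k-s_{k-1})1\{\xi_k\le G(F)\}.$$

The triangle inequality and (A.5) give

$$|G(\hat F)-G(F)|\le\{\Psi(\hat F)-\Psi(F)\}+(1+\kappa)|U-U^0|+(1+\kappa)|U^0-G(F)|.\tag{A.7}$$

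We take expectations, average over $t$ and integrate over $z$.

*First term.* Let $B_t$ be the indicator forecast at the threshold $z$, and put $b_t=E(B_t|\mathcal G_t)$. In the notation of Lemma 2, convexity gives

$$E\{\varphi_{a,t}(v_t)-\varphi_{a,t}(b_t)\}\le E\,\sigma_{a,t}(v_t-b_t)=E\,\sigma_{a,t}(v_t-B_t).$$

Since $E\sqrt N\le\sqrt{nT(z)}$, this term contributes at most $6\kappa J\sqrt{\ell/n}$.

*Second term.* We have

$$\int|U-U^0|\,dz\le\sum_k(s_k-s_{k-1})|q_{\tau_k,a_k,t}-q_{\tau_k,t}|.$$

The mixture of the laws of the $\tau_k$ with weights $s_k-s_{k-1}$ is $G$. So this term contributes at most $(1+\kappa)\bar A_g^*$.

*Third term.* Suppose $y=G(F)\in[s_{k-1},s_k]$. Averaging over $\xi_k$ gives

$$E_\xi|U^0-y|=\frac{2(y-s_{k-1})(s_k-y)}{s_k-s_{k-1}}\le2\min(y-s_{k-1},s_k-y).$$

If $y=\sin^2\theta$ with $0\le\theta\le\pi/4$, the mean value theorem gives

$$y-s_{k-1}\le\frac{\pi}{2K}\sin2\theta=\frac\pi K\sqrt{y(1-y)}.$$

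For $y>1/2$, the same bound holds for $s_k-y$ by symmetry. Since $g\le\kappa$, we have $y(1-y)\le\kappa\min(F,1-F)\le\kappa b_t$. By Jensen's inequality, this term contributes at most

$$2\pi(1+\kappa)\sqrt\kappa\,J/K\le13\kappa^{3/2}J\rho.$$

Finally, $\rho\le1$ implies $K\log M\le2n\rho^2$. Also $1+\log(4n)\le2.5n^{1/3}\le3.2n\rho^2$, because $M\ge2$. Hence $6\sqrt{\ell/n}\le14\rho$. Together with (A.6) and (A.7), these bounds prove Theorem 3(b).

In the i.i.d. case, the function $\tilde q_{\tau,t}(\cdot)$ is independent of $X_t$. Theorem 2 follows by convexity of the absolute value. $\square$

### A.6. Proof of Theorem 4

Sufficiency in (a) follows from Theorem 2. For necessity we hide heterogeneity in small cells, a standard device in distribution-free impossibility arguments (cf. Barber et al. (2021)).

Throughout, $X$ is uniform and the candidates do not depend on $x$. In our examples, truncating an estimator to $[0,1]$ does not increase its error, so we do this. Let $\Lambda(f,F)\in[0,1]$ be the integrated error of a profile $f$ against a distribution $F$.

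Let $\Pi$ be a law on finitely many distribution functions. Let $\bar F$ be its mean and $\bar q$ the quantile function of $\bar F$. Let $O(\Pi)$ be the oracle error when $F(\cdot|X)$ has law $\Pi$. Let $P_0$ be the distribution under which $Y\sim\bar F$ is independent of $X$. In our examples the oracle error under $P_0$ is zero, so attainability gives $E_0\Lambda(\hat q^{(n)}(X),\bar F)\le r_n$.

Split $[0,1]$ into $m$ equal cells, and assign independent draws from $\Pi$ to them as conditional distributions. The mean oracle error is at most $O(\Pi)$, since the mean of a minimum is at most the minimum of the means.

With probability tending to one as $m\to\infty$, the $n$ sample points and the test point occupy distinct cells. On that event, the sample is distributed as under $P_0$, and the conditional distribution at the test point is an independent draw from $\Pi$. Averaging the assumed oracle inequality and letting $m\to\infty$ gives

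$$E_0\int\Lambda(\hat q^{(n)}(X),F)\,\Pi(dF)\le c\,O(\Pi)+r_n.$$

We check below that $|\Lambda(f,F)-\Lambda(\bar q,F)|$ is at most a constant times $\Lambda(f,\bar F)^{1/2}$. Letting $n\to\infty$ then gives

$$\int\Lambda(\bar q,F)\,\Pi(dF)\le c\,O(\Pi).\tag{A.8}$$

*(a)* Take the constant candidates 0 and 1, and let $Y\in\{0,1\}$. Under $\Pi$, let $P(Y=0)$ equal $u$ with probability $1-\varepsilon$ and $s$ with probability $\varepsilon$. The required continuity follows from the triangle inequality.

Choosing the candidate 0 exactly when $\tau\le u$ shows that $O(\Pi)\le\varepsilon|G(s)-G(u)|$. With $\bar p=u+\varepsilon(s-u)$, (A.8) gives

$$(1-\varepsilon)|G(\bar p)-G(u)|+\varepsilon|G(s)-G(\bar p)|\le c\,\varepsilon|G(s)-G(u)|.\tag{A.9}$$

Let $u$ be a point at which $G'(u)=g(u)$. Divide by $\varepsilon$ and let $\varepsilon\to0$, to get

$$g(u)|s-u|\le(c-1)|G(s)-G(u)|.$$

For an interval $I$ containing $u$, apply this with $s$ equal to each endpoint and add the results. We obtain $g(u)|I|\le(c-1)G(I)$, and therefore $\kappa\le c-1$.

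If $G$ is a point mass at $\tau_0$, take $s=1$ and choose $u$ so that $u<\tau_0\le\bar p$. Then (A.9) reads $1-\varepsilon\le c\varepsilon$, which fails for small $\varepsilon$.

*(b)* Take the three candidates $\tau$, $\alpha$ and $\beta$. Divide $[\alpha,\beta]$ into $N$ equal parts. Let $F^{(i)}$ agree with the uniform law outside $[\alpha,\beta]$, and spread the remaining mass $\beta-\alpha$ uniformly over the $i$th part. Let $\Pi$ be uniform on these $N$ laws.

Then $\bar F$ is uniform and $\bar q_\tau=\tau$. Each $F^{(i)}$ is $N$-Lipschitz, so the required continuity holds with constant $2N$. The first candidate is exact outside $(\alpha,\beta)$, and $F^{(i)}$ fixes $\alpha$ and $\beta$. Hence

$$O(\Pi)\le\int_\alpha^\beta\min(\tau-\alpha,\beta-\tau)^2\,dG.$$

For $\tau\in(\alpha,\beta)$, as $N\to\infty$, the law of $F^{(i)}(\tau)$ under $\Pi$ tends to the law on $\{\alpha,\beta\}$ with mean $\tau$. This law has variance $(\tau-\alpha)(\beta-\tau)$, so (A.8) yields (5.1).

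For $g\equiv1$, (5.1) gives $c\ge2$. If the support of $G$ has right endpoint $\tau_0<1$, take $\beta=1$ and let $\alpha\uparrow\tau_0$. The ratio of the two integrals then diverges. A left endpoint greater than zero is treated symmetrically. $\square$

### A.7. Proof of Theorem 5

We use Assouad's method. Put $m=\lfloor\log_2M\rfloor\ge0.72\log M$, and repeat candidates if necessary to make their number $M$. We need two standard facts.

First, the Kullback–Leibler divergence between Bernoulli laws with means $p,p'\in[1/4,3/4]$ is at most $16(p-p')^2/3$.

Second, suppose two sample laws have divergence at most $1/2$, and the corresponding nonnegative losses of any decision sum to at least $b$. Then, by Pinsker's inequality, the two risks average at least $b/4$.

*Coverage error.* Let $X$ be uniform on $m$ cells. In each cell, let the conditional distribution function on $[0,1]$ be one of

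$$F_\pm(z)=z\pm2\delta\min(z,1-z),\qquad\delta^2=\frac{\log M}{64n}\le\frac1{64}.$$

The candidates are the $2^m$ possible conditional quantile functions, so $C_g^*=0$. Changing one sign gives a divergence of at most $64n\delta^2/(3m)\le1/2$.

For $\tau\in[3/8,5/8]$ and every real $z$,

$$\{F_+(z)-\tau\}^2+\{F_-(z)-\tau\}^2\ge\delta^2/2.$$

Indeed, $F_+-F_-\ge\delta$ on $[1/4,3/4]$, and outside this interval one of the two terms is at least $1/64$. Averaging over the signs and summing over the cells, the mean risk is at least $G([3/8,5/8])\delta^2/8$.

*Absolute error.* Put $K=\lceil(3n/m)^{1/3}\rceil\le3/\rho$ and $t_k=1/4+k/(2K)$. Let $X$ be uniform on the cells $(k,l)$, for $1\le k\le K$ and $1\le l\le m$. Let $Y\in\{0,1\}$. In cell $(k,l)$, let $P(Y=0)$ be $t_{k-1}$ or $t_k$, according as $\omega_{kl}$ is 0 or 1.

For $\theta\in\{0,1\}^m$, let candidate $\theta$ be the conditional quantile function that results when $\omega_{kl}=\theta_l$ for all $k$.

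At a level $\tau\in(t_{k-1},t_k]$, the true quantile depends on $\omega$ only through $(\omega_{k1},\ldots,\omega_{km})$. The candidate with this index is therefore exact at $\tau$. At levels outside $(1/4,3/4]$, all candidates are exact. Hence $A_g^*=0$ for every $\omega$.

Changing one $\omega_{kl}$ gives a divergence of at most $4n/(3K^3m)\le1/2$. The two losses on that cell sum to at least $G((t_{k-1},t_k])/(Km)$. Summing over the cells, the mean risk is at least

$$\frac{G([1/4,3/4])}{4K}\ge\frac{G([1/4,3/4])}{12}\,\rho.\qquad\square$$
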